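# One Factor of T per Feedback Synapse: Regions of Non-Leaky Recurrent Spiking Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We count the constant regions of recurrent discrete-time spiking networks with static input, latency $T$ and a non-leaky first hidden layer. Suppose that $d$ neurons of this layer receive the input, and that $m$ synapses lying on feedback loops end in these neurons, self-connections not counted. Then there are $O(T^{2d+m})$ regions. For all $d$ and $m$, this order is attained by a single network whose real weights do not depend on $T$.

If instead the width $n$ of the layer is prescribed and the weights may depend on $T$, the maximal number of regions is $T^{n^2+O(n)}$ for large $T$. Without recurrence it has order $T^{2n}$. In the same setting, the optimal error for approximating the identity on a $d$-dimensional cube is $T^{-n+O(1)}$, provided that $n$ exceeds $d$ by an absolute constant.

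## Contents

1. Introduction
2. Motivation and definition of non-leaky layers
3. Structure of computations in non-leaky layers
4. Complexity of input partitions with feedback
5. Computing the queries

## 1 Introduction

A spiking neural network that runs for $T$ time steps on a static input computes a piecewise constant function. The number of pieces measures what the network gains from running longer. For discrete-time leaky integrate-and-fire networks (d.t. LIF-SNNs) without recurrence, [Nguyen et al., 2025] proved that each first-layer neuron contributes a factor of at most $(T^2+T+2)/2$ to this number, and that this is tight.

The thesis [Herrmann] adds recurrent connections and a decaying input current to the model. It approximates differentiable functions with non-leaky recurrent layers, and shows that the regions are cuboids when the input matrix is the identity. Its introduction announces quadratic growth in $T$, but the available draft contains no precise statement or proof of such a bound. We show that quadratic growth fails already for non-leaky layers, both per neuron and per neuron that receives input, and we determine what replaces it.

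Approximation with recurrent connections is also studied in [Fono et al.]. For time-dependent inputs, [Kranzlmüller et al., 2026] work with the general region bound $2^{nT}$. A single non-leaky neuron is a first-order sigma-delta modulator, for which quadratic counts and the resulting limits on accuracy are classical [Hein et al., 1992; Güntürk et al., 2001]. We know of no earlier determination of the degree in $T$ for recurrent layers.

Spiking models have long been known to simulate Turing machines and counter machines [Maass, 1996; Ionescu et al., 2006], and we use such a simulation as a tool. Computing power alone does not produce regions, however. For example, no computation in later layers can refine the partition made by the first.

Section 2 introduces the model and the simulation. Section 3 constructs a layer of width $n$ that extracts $(n-O(1))\log_2T$ bits from each input coordinate. Section 4 contains the main results: the exact degree in terms of feedback synapses (Theorems 4.1 and 4.2) and the degree $n^2+O(n)$ in terms of width (Theorem 4.3). Section 5 supplies the search algorithm behind Theorem 4.2.

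## 2 Motivation and definition of non-leaky layers

### 2.1 Motivation

Consider a non-leaky neuron with threshold $1$ that integrates a constant $x$ and has fired $N_0$ times. At time $t$ it compares $x$ with $(N_0+1)/t$. Up to time $T$ there are $O(T^2)$ such fractions. If the neuron also receives spikes from $k$ others, with weights $a_j$ and spike counts $N_j$, it compares $x$ with

$$\frac{N_0+1-a_1N_1-\dots-a_kN_k}{t}.$$

Now there can be order $T^{k+2}$ candidates.

A candidate becomes a boundary only if the inputs next to it produce those spike counts at that time. Counts cannot decrease, they grow by at most one per step, and the integration of $x$ cannot be paused. A lower bound therefore needs a network that steers its own counts according to what it has already learned about $x$.

### 2.2 Definitions

We use the model of [Herrmann]. Write $[T]=\{1,\dots,T\}$ and $H=\mathbb 1_{[0,\infty)}$.

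**Definition 2.1.** A **layer** $\lambda$ of width $n$ with input $x\in\mathbb R^d$ has parameters $W\in\mathbb R^{n\times d}$, $V\in\mathbb R^{n\times n}$, $b,u(0),i(0)\in\mathbb R^n$, $\alpha,\beta\in[0,1]$ and $\vartheta>0$. Starting from $s(0)=0$, it evolves by

$$
\begin{aligned}
i(t)&=\alpha i(t-1)+Wx+Vs(t-1), & p(t)&=\beta u(t-1)+i(t)+b,\\
s(t)&=H(p(t)-\vartheta 1_n), & u(t)&=p(t)-\vartheta s(t).
\end{aligned}
$$

It is **non-leaky** if $\alpha=0$ and $\beta=1$. This is the choice made in the proof of [Herrmann, Theorem 3.2].

A **network** $\Phi$ of latency $T$ consists of such a first hidden layer, possibly further layers each driven by the spikes of the preceding one, and a decoder. If $s^{[L]}$ denotes the spikes of the last hidden layer, then $\Phi$ realizes

$$R(\Phi)(x)=\sum_{t=1}^T a_t^{\rm out}\big(W^{\rm out}s^{[L]}(t)+b^{\rm out}\big).$$

**Definition 2.2.** A **region** of $\lambda$ at latency $T$ is a non-empty level set of $x\mapsto(s(t))_{t\in[T]}$. The number of regions is $\operatorname{reg}(\lambda,T)$. Its maximum over non-leaky layers of width $n$ and input dimension $d$ is $\operatorname{reg}(d,n,T)$.

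A network with first layer $\lambda$ takes at most $\operatorname{reg}(\lambda,T)$ values. Equality holds for one hidden layer with $a^{\rm out}_t=2^{nt}$ and $W^{\rm out}=(1,2,\dots,2^{n-1})$. So our results also apply to the maximal number of output values.

**Definition 2.3.** Neuron $i$ is a **sensor** if the $i$-th row $w_i$ of $W$ is non-zero. There is a **synapse** $j\to i$ if $j\ne i$ and $V_{ij}\neq0$. It is a **feedback synapse** if it lies on a directed cycle of synapses. We write $k_i$ for the number of feedback synapses ending in $i$. Diagonal entries of $V$ are unrestricted and are not counted.

Let $N(t)=\sum_{t'=1}^{t}s(t')$ be the vector of spike counts.

**Lemma 2.1.** *A non-leaky layer satisfies*

$$s(t)=H\big(u_*+t(Wx+b)+AN(t-1)\big),\qquad u_*=u(0)-\vartheta1_n,\quad A=V-\vartheta I_n. \tag{1}$$

*Every choice of $u_*,W,b,A$ occurs, with $\vartheta=1$.*

*Proof.* Summing the recursion gives $p(t)=u(0)+t(Wx+b)+VN(t-1)-\vartheta N(t-1)$. For the converse, take $u(0)=u_*+1_n$ and $V=A+I_n$. □

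We may thus specify a neuron by any non-strict affine inequality in $t$, $tx$ and $N(t-1)$. In these firing rules, $N_j$ abbreviates $N_j(t-1)$.

Our constructions use counter machines [Minsky, 1967] that can observe spike counts. **Round** $\rho\ge1$ consists of the time steps $2\rho-1$ and $2\rho$.

**Definition 2.4.** Fix a set of neurons, called external, with count vector $N^{\rm ext}$. A **controller** consists of

- a finite state set $\Sigma$ with an initial state $\sigma_0$;
- a finite vector $z$ of integer counters with initial value $z(0)$;
- affine functions $f_1,\dots,f_J$, called tests;
- a transition table, which assigns to each $(\sigma,o)\in\Sigma\times\{0,1\}^J$ a new state and a vector of counter increments with entries in $\{-1,0,1\}$.

In round $\rho$ it obtains the outcomes

$$o_\nu=H\big(f_\nu(z(\rho-1),\,\rho-1,\,N^{\rm ext}(2\rho-2))\big)$$

and applies the table, which gives its new state and $z(\rho)$.

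Tests may include the signs of the counters. With a fixed number of auxiliary counters, the usual loops copy, compare, add, subtract, multiply and divide with remainder. Each such operation takes $O(M)$ rounds if its operands and result have absolute value at most $M$, where $M\geq1$.

**Lemma 2.2.** *A controller can be implemented inside a non-leaky layer by $1+2J+2^J|\Sigma|$ neurons, none of them a sensor, whatever the firing rules of the external neurons are. Moreover, there are affine functions $\pi$ and $\tilde z$ of $(t,N(t-1))$, with integer coefficients, such that $\pi$ is the indicator of even $t$, and $\tilde z=z(\rho-1)$ at both time steps of round $\rho$.*

*Proof.* Introduce a clock neuron $c$, put $\pi=t-1-2N_c$, and let $c$ fire when $\pi\ge1$. By induction, it fires exactly at even times and $\pi$ is their indicator.

Introduce a transition neuron for each $e=(\sigma,o)$, and let $\Delta_e$ be its increment vector. Put

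$$\tilde z=z(0)+\sum_e\Delta_eN_e,\qquad 
\chi_\sigma=\mathbb 1_{\{\sigma=\sigma_0\}}+\sum_{e\text{ enters }\sigma}N_e-\sum_{e\text{ leaves }\sigma}N_e .$$

For each test introduce neurons $\nu$ and $\nu'$. Neuron $\nu$ fires when $f_\nu(\tilde z,(t-1)/2,N^{\rm ext})\ge0$. Neuron $\nu'$ fires when $\tilde o_\nu:=N_\nu-N_{\nu'}\ge1$. By induction, $\tilde o_\nu=s_\nu(t-1)$ at time $t$. Finally, the transition neuron $(\sigma,o)$ fires when

$$\pi+\chi_\sigma+\sum_{\nu:\,o_\nu=1}\tilde o_\nu+\sum_{\nu:\,o_\nu=0}(1-\tilde o_\nu)\ \ge\ J+2 .$$

Suppose that at the start of round $\rho$ we have $\tilde z=z(\rho-1)$, and that $\chi$ is the indicator of the current state. This holds for $\rho=1$. At time $2\rho-1$ no transition neuron fires, and the test neurons compute the correct outcomes. At time $2\rho$ exactly the correct transition neuron fires. Its spike updates $\tilde z$ and $\chi$ as required. □

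In particular, the firing rules of external neurons may refer to the counters and to $\pi$. The next lemma is a form of the simulation in [Fischer et al., 1968].

**Lemma 2.3.** *For every multitape Turing machine and every $\varepsilon>0$, there is a controller that simulates each step in $O(2^{\varepsilon S})$ rounds, where $S$ is the number of tape cells visited so far.*

*Proof.* Represent each tape by two stacks, with symbols coded as $1,\dots,g-1$. Distribute the entries of a stack cyclically over $K$ counters. Each counter holds its entries as base-$g$ digits, the most recent one being least significant. The state records which counter holds the top entry.

A push is a multiplication by $g$ followed by an addition. A pop is a division with remainder, and remainder zero signals an empty stack. All counters are $O(g^{S/K})$, so $K\ge\varepsilon^{-1}\log_2g$ suffices. □

## 3 Structure of computations in non-leaky layers

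In the proof of [Herrmann, Theorem 3.2], the first layer has one neuron per input coordinate and one clock neuron. It encodes each coordinate by a spike count, with resolution of order $1/T$. We show that a constant number of further neurons improves this to $T^{-d}$, up to logarithms, in all $d$ coordinates at once. This is the case $k=d$ of the following theorem.

**Theorem 3.1.** *There is an absolute constant $C_0\in\mathbb N$ with the following property. For all integers $1\le d\le k$, $\ell\ge1$ and*

$$T\ge C_0\,d^3k^4\ell^3\,2^\ell,$$

*there is a network $\Phi$ of latency $T$, with a single non-leaky hidden layer of width $k+C_0$, such that*

$$R(\Phi)(x)_i=2^{-k\ell}\lfloor 2^{k\ell}x_i\rfloor\qquad\text{for all }x\in[0,1)^d,\ i\in[d].$$

The network runs a binary search on one coordinate after another. The trial value has $k$ digits in base $2^\ell$, each stored in the average firing rate of one neuron. The sensors are among these same neurons, so the whole memory is reused for every coordinate.

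*Proof of Theorem 3.1.* Put

$$Q=2^\ell,\qquad P=dk\ell,\qquad F=PQ,\qquad \tau=C_1kP^2Q,$$

where the absolute integer constant $C_1$ is chosen in step 5. It suffices to treat $T=2\tau P$, since later time steps can be given decoder weight zero. The layer consists of a controller and $k$ external neurons $1,\dots,k$, called registers.

**1. The registers.** The controller has counters $G,X,Y,Z$, initially zero. The counter $G$ will only take the values $0$ and $1$. Set $x_j=0$ for $j>d$, and define

$$\varphi_j=\frac{t}{2\tau}\Big(x_j+F\sum_{h=1}^kQ^{-h}\Big)-\sum_{h=1}^kQ^{-h}N_h .$$

We want register $j$ to fire exactly when

$$(g_1,g_2,g_3,g_4)=\big(G+\pi-2,\ \ 2jX-Y-j^2,\ \ Z-2N_j,\ \ \varphi_j\big) \tag{2}$$

is lexicographically non-negative.

By Lemma 2.2, the entries are affine in $t$, $tx$ and $N(t-1)$, and the first three are integers. Let $M$ bound their absolute values for all $j$, all $t\le T$, all $x\in[0,1]^d$ and all counts between $0$ and $T$. With $\Lambda=M+1$, the lexicographic condition is equivalent to

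$$\Lambda^3g_1+\Lambda^2g_2+\Lambda g_3+g_4\ge0 .$$

This is a valid firing rule by Lemma 2.1.

**2. Probing a register.** Suppose $X=j$ and $Y=j^2$. A probe takes three rounds, during which $X,Y,Z$ stay fixed. The controller raises $G$ to $1$ in round $\rho-1$, lowers it in round $\rho$, and reads the outcome in round $\rho+1$.

The first entry of (2) is zero at time $2\rho$ and negative at all times not belonging to a probe in this way. The second entry for register $h$ is $-(h-j)^2$. Hence only register $j$ can fire, and only at time $2\rho$. There are three cases:

- If $Z>2N_j$, it fires.
- If $Z<2N_j$, it stays silent.
- If $Z=2N_j$, it fires exactly when $\varphi_j\ge0$.

The controller keeps a counter $U$ of all register spikes seen so far. It reads the outcome from the test $\sum_{h=1}^kN_h-U-1\ge0$ and updates $U$.

**3. Reading and writing.** To read register $j$, probe it with $Z=1,3,5,\dots$ until it fires. Its count before the reading was $(Z-1)/2$, and the reading raises it by one.

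To write a value $K\ge N_j$, set $Z=2K-1$ and probe until the register stays silent. Afterwards $N_j=K$. Both operations use odd $Z$, so $\varphi_j$ plays no role in them.

**4. The search.** Let $\xi_{i,m}=\lfloor2^mx_i\rfloor \bmod 2$. The controller makes $P$ passes. Pass $p=(i-1)k\ell+m$, with $i\in[d]$ and $m\in[k\ell]$, uses the trial value

$$y^p=\sum_{m'<m}\xi_{i,m'}2^{-m'}+2^{-m}=\sum_{j=1}^ky^p_jQ^{-j},\qquad y_j^p\in\{0,\dots,Q-1\}.$$

We have $x_i\ge y^p$ exactly when $\xi_{i,m}=1$.

If $m=1$, then $y^p=1/2$. Otherwise $y^p$ arises from $y^{p-1}$ by replacing bit $m-1$ with the previous outcome and setting bit $m$. No carries occur. Bit $(j-1)\ell+e$, where $e\in[\ell]$, is the bit of weight $2^{\ell-e}$ in digit $j$. The controller stores $p$, the previous outcome, and the triples $(i,j,2^{\ell-e})$ for the current and the previous pass. It can therefore obtain any digit of $y^p$ from the same digit of $y^{p-1}$ by a bounded number of arithmetic operations.

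In pass $p$ it does the following for $j=1,\dots,k$:

- Read register $j$. If $p>1$, recover $y_j^{p-1}$ from the result, as explained below.
- Compute $y^p_j$ and write the value

$$N_j=p\,(F+y_j^p). \tag{3}$$

It remembers the value written to register $i$. It then sets $X=i$, $Y=i^2$ and $Z=2N_i$, and waits. Its tests include $(\rho-1)-\tau p+2\ge0$, which first holds in round $\tau p-1$. In that round it starts a probe, which takes effect at time $t=2\tau p$. By (3), at this time

$$\varphi_i=p\,(x_i-y^p).$$

So the outcome of the probe is $\xi_{i,m}$.

After the pass, (3) still holds, except that the known outcome has been added to $N_i$. The next pass recovers each digit by removing this outcome where applicable, dividing by $p$ and subtracting $F$.

The writes are possible, because just before the write in pass $p$ we have

$$N_j\le(p-1)(F+Q-1)+2\le pF .$$

The last inequality follows from $(P-1)(Q-1)+2\le PQ$, which holds since $P+Q\ge3$.

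**5. Time and size.** All operands above are $O(P^2Q)$, including $j^2\le P^2$. Each read or write uses $O(P^2Q)$ probes. A pass therefore needs $O(kP^2Q)$ rounds before it starts waiting. The implied constant is absolute. It does not depend on $C_1$, which enters the controller only as a coefficient of the waiting test. For large enough $C_1$, every pass is ready in time.

The numbers $d,k,Q,F$ are supplied as initial counter values. Thus the numbers of states and tests are absolute constants, and by Lemma 2.2 so is the number of controller neurons. Also $2\tau P=2C_1d^3k^4\ell^32^\ell$. Choose $C_0$ at least as large as both $2C_1$ and the number of controller neurons, and pad with silent neurons.

**6. The decoder.** Let $W^{\rm out}$ project onto registers $1,\dots,d$, and let $b^{\rm out}=0$. Put $a_t^{\rm out}=2^{-m}$ if $t=2\tau p$ with $p=(i-1)k\ell+m$, and $a_t^{\rm out}=0$ otherwise. At such a time only register $i$ can fire. Hence $R(\Phi)(x)_i=\sum_{m\le k\ell}\xi_{i,m}2^{-m}$, as claimed. □

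For fixed $k$ and large $T$, the largest admissible $\ell$ satisfies

$$2^\ell\ge c_k\,T/(\log T)^3 \tag{4}$$

with some $c_k>0$. Corollary 4.1 will show that the resulting exponent of accuracy is optimal up to an absolute additive constant.

## 4 Complexity of input partitions with feedback

For $V=0$, [Nguyen et al., 2025, Section 4] bound the number of regions by a factor $(T^2+T+2)/2=1+\sum_{t\le T}t$ per neuron. For non-leaky layers this extends as follows.

**Theorem 4.1.** *Every non-leaky layer $\lambda$ satisfies*

$$\operatorname{reg}(\lambda,T)\le\prod_{i\text{ sensor}}\Big(1+\sum_{t=1}^Tt^{\,k_i+1}\Big)\le\prod_{i\text{ sensor}}\big(1+T^{k_i+2}\big). \tag{5}$$

*If it has width $n$ and input dimension $d$, then also*

$$\operatorname{reg}(\lambda,T)\le(1+nT^{n+1})^d. \tag{6}$$

The quadratic bound therefore survives whenever no sensor lies on a cycle, as in the first layer of [Herrmann, Theorem 3.2]. The next theorem shows that (5) has the right order for every choice of the numbers $k_i$.

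**Theorem 4.2.** *Let $d\ge1$ and $k_1,\dots,k_d\ge0$ be integers, and put $m=\sum_ik_i$. There are $c>0$ and a non-leaky layer $\lambda$ with input dimension $d$ and exactly $d$ sensors, the $i$-th of which has exactly $k_i$ incoming synapses, such that*

$$c\,T^{2d+m}\le\operatorname{reg}(\lambda,T)\le2^d\,T^{2d+m}\qquad\text{for all }T\ge1 .$$

*Neither the width nor the parameters of $\lambda$ depend on $T$.*

By (5), all $m$ synapses are necessarily feedback synapses. In particular, one sensor with one feedback synapse can already produce cubic growth.

The width in Theorem 4.2 is a large constant depending on the $k_i$. If all neurons are counted, the answer is the following.

**Theorem 4.3.** *There is an absolute constant $C$ such that, for all $1\le d\le n$ and all $T$ that are sufficiently large in terms of $n$,*

$$T^{d(n-C)}\le\operatorname{reg}(d,n,T)\le(1+nT^{n+1})^d .$$

*The maximum over all input dimensions is attained with $W=I_n$, and*

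$$T^{n^2-Cn}\le\operatorname{reg}(n,n,T)\le2^n\,T^{n^2+n}.$$

*The layers giving the lower bounds have weights that depend on $T$.*

Thus for $n>C+2$, no bound of the form $C_nT^{2n}$ holds for all non-leaky layers of width $n$. This remains so in the setting $W=I_n$ of [Herrmann, Sections 4 and 5].

*Proof of Theorem 4.1.* By (1), sensor $i$ fires at time $t$ exactly when

$$\langle w_i,x\rangle\ \ge\ -b_i-\frac1t\Big(u_{*,i}+\sum_jA_{ij}N_j(t-1)\Big). \tag{7}$$

This is the non-leaky case of the threshold description in [Herrmann, Lemma 4.1].

Order the strongly connected components of the synapse graph so that no synapse leads to an earlier component. Fix a component $K$, and fix the spike trains of all earlier components. For a sensor $i\in K$, the right side of (7) now depends only on $t$, on $N_i(t-1)$, and on the counts at the sources of its $k_i$ feedback synapses. Each count lies in $\{0,\dots,t-1\}$. So over all $t\in[T]$, the right side ranges within a set $\Theta_i$ of at most $\sum_tt^{k_i+1}$ numbers.

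Take two inputs that produce the fixed earlier spike trains. Suppose that, for every sensor $i\in K$, they give the same set $\{\theta\in\Theta_i:\theta\le\langle w_i,x\rangle\}$. By induction on $t$, they produce the same spikes on $K$. Hence there are at most $\prod_i(1+|\Theta_i|)$ extensions to $K$, the product being over the sensors in $K$. Multiplying over the components proves (5).

For (6), allow all count vectors in $\{0,\dots,t-1\}^n$. Then at most $M=nT^{n+1}$ closed half-spaces occur in (7), and membership in them determines the spike train. Choose one point for each membership pattern, and enlarge all half-spaces slightly. The patterns of the chosen points are unchanged, and these points now lie in distinct open cells of an arrangement of at most $M$ hyperplanes. Such an arrangement has at most $\sum_{j\le d}\binom Mj\le(1+M)^d$ cells. □

*Proof of Theorem 4.3.* The upper bounds are (6) and (5), using $k_i\le n-1$. Replacing $W$ by $I_n$ and the input $x$ by $Wx$ preserves every spike train. This proves the assertion about $W=I_n$.

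Put $C=2C_0+1$. The lower bound is trivial for $n\le C$. Otherwise let $k=n-C_0$ and $d'=\min(d,k)$, and apply Theorem 3.1 to the first $d'$ coordinates. The resulting network takes at least $2^{d'k\ell}$ values, so (4) gives

$$\operatorname{reg}(d,n,T)\ge\big(c_kT/(\log T)^3\big)^{d'k}.$$

If $d\le k$, then $d'k=d(n-C_0)$. If $d>k$, then $d'k=k^2\ge n(n-2C_0)\ge d(n-2C_0)$. In both cases $d'k>d(n-C)$, which proves the claim for large $T$. □

**Corollary 4.1.** *Let $\varepsilon(d,n,T)$ be the infimum of $\sup_{x\in[0,1)^d}\|R(\Phi)(x)-x\|_\infty$ over networks of latency $T$ whose first hidden layer is non-leaky of width $n$. Later layers are unrestricted. For $n\ge d+C_0$ there is a constant $C_n$ such that, for all $T\ge2$,*

$$\frac{1}{2(1+nT^{n+1})}\le\varepsilon(d,n,T)\le C_n\Big(\frac{(\log T)^3}{T}\Big)^{n-C_0}.$$

*Proof.* On the first coordinate axis, the network takes at most $1+nT^{n+1}$ values by (6). If its error is $\varepsilon$, that many intervals of length $2\varepsilon$ cover $[0,1)$. This gives the lower bound. The upper bound follows from Theorem 3.1 and (4) with $k=n-C_0$, enlarging $C_n$ to cover small $T$. □

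It remains to prove Theorem 4.2. The construction of Section 3 does not suffice, since its weights depend on $T$, it loses logarithmic factors, and it spends synapses on addressing. We replace the positional digits by algebraic weights.

Fix $k\ge0$. From now on, constants may depend on $k$. Put

$$r=k+2,\qquad \delta_l=(3/4)^l,\qquad a_j=\frac{2^{j/(k+1)}}{4k}\quad(1\le j\le k).$$

Then $\sum_ja_j<1/2$, the sum being empty for $k=0$. For $q=(q_0,\dots,q_{k+1})\in\mathbb Z^r$ define

$$\psi_x(q)=q_0x+\sum_{j=1}^ka_jq_j-q_{k+1}.$$

We call $q$ a **query** and $H(\psi_x(q))$ its **answer**. The following proposition is proved in Section 5.

**Proposition 4.1.** *There is a deterministic procedure that, for an unknown $x\in[0,1)$, produces queries $q^1,q^2,\dots$, each depending only on the earlier answers. With $q^0=0$ and $h^l=q^{l+1}-q^l$, it has the following properties for all $l\ge0$.*

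1. *The first $l$ answers determine an interval of length $\delta_l$ that contains $x$.*
2. *We have $h_1^l,\dots,h^l_k\ge0$, $\ h_0^l\ge\delta_l^{-1/r}$ and $\|h^l\|_\infty\le2h^l_0$.*
3. *A Turing machine that receives the answers one at a time outputs $h^l$ in binary within $(l+2)^{O(1)}$ steps after the $l$-th answer, or after its start if $l=0$. By then it has visited $O(l+1)$ cells.*
4. *The set $\Omega_l=\{x\in[0,1):q^l_0\le C_2\delta_l^{-1/r}\}$ has measure at least $1/2$, where $C_2$ does not depend on $l$.*

*Proof of Theorem 4.2.* The upper bound is (5). Region counts multiply when disjoint layers read different coordinates. So it suffices to construct a layer with scalar input, one sensor with $k$ incoming synapses, and at least $cT^{r}$ regions. We only consider $x\in[0,1)$.

**1. The external neurons.** These are a sensor $0$ and relays $1,\dots,k$. The controller has counters $z_0,\dots,z_{k+1}$, initially zero, which will hold the current query. It never decreases $z_1,\dots,z_k$.

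Relay $j$ fires when $z_j-N_j\ge1$. Since $z_j$ grows by at most one per round, induction gives

$$N_j(2\rho-1)=N_j(2\rho)=z_j(\rho-1). \tag{8}$$

For an integer $\kappa\ge1$ to be chosen below, the sensor fires when

$$\frac{tx}{2\kappa}+\sum_{j=1}^ka_jN_j-N_0\ge1 .$$

Its only incoming synapses come from the relays. The sum of the first two terms grows by an amount in $[0,1)$ at each step. Induction therefore gives, as in [Herrmann, Remark 2.1],

$$N_0(t)=\Big\lfloor\frac{tx}{2\kappa}+\sum_{j=1}^ka_jN_j(t-1)\Big\rfloor. \tag{9}$$

**2. Answering a query.** Suppose the counters hold $q$ by the end of round $\kappa q_0-1$, and the controller then waits. By (8) and (9),

$$N_0(2\kappa q_0)\ge q_{k+1}\iff\psi_x(q)\ge0. \tag{10}$$

During the wait, the test $(\rho-1)-\kappa z_0\ge0$ first succeeds in round $\kappa q_0+1$. In that same round, the test $N_0-z_{k+1}\ge0$ returns the answer.

**3. Preparing the next query.** After the $l$-th answer, the controller simulates the Turing machine of Proposition 4.1. The quantity $\delta_l^{-1/r}$ grows exponentially in $l$. By property 3 and Lemma 2.3 with small enough $\varepsilon$, the simulation takes $O(\delta_l^{-1/r})$ rounds.

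The controller converts each entry of $h^l$ into a counter value by repeated doubling and adding, starting from the most significant bit. It then adds this value to the corresponding $z_j$. The costs of the doublings form a geometric sum, so this takes $O(\|h^l\|_\infty+l+1)$ further rounds.

By property 2, the preparation takes at most $C_3h_0^l$ rounds in total. The constant $C_3$ does not depend on $\kappa$, which enters the controller only as a coefficient of the waiting test. At least $\kappa h^l_0-2$ rounds are available, namely rounds $\kappa q^l_0+2$ to $\kappa q_0^{l+1}-1$. With $\kappa\ge C_3+2$, every query is ready in time. Lemma 2.2 now gives a layer $\lambda$ that does not depend on $T$.

**4. Counting.** Let $T\ge2\kappa C_2$, and take the largest $l$ with $2\kappa C_2\delta_l^{-1/r}\le T$. By (10) and induction over the queries, two points of $\Omega_l$ in the same region give the same first $l$ answers. So each region meets $\Omega_l$ in a set of diameter at most $\delta_l$. By property 4 and the maximality of $l$,

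$$\operatorname{reg}(\lambda,T)\ge\frac1{2\delta_l}=\frac{3}{8\delta_{l+1}}\ge\frac38\Big(\frac{T}{2\kappa C_2}\Big)^{r}.$$

The finitely many smaller $T$ are covered by decreasing $c$. □

**Remark 4.1.** The lower bounds require weights of high precision. If all $A_{ij}$ lie in $D^{-1}\mathbb Z\cap[-D,D]$ for some $D\in\mathbb N$, the sum in (7) takes at most $3nD^2t$ values. The number of regions is then at most $1+3nD^2T^2$ to the power of the number of sensors.

**Remark 4.2.** We have not optimized $C_0$. The term $O(n)$ in the exponent of Theorem 4.3 remains undetermined, as does the smallest width at which the order $T^{2n}$ is exceeded.

## 5 Computing the queries

It remains to prove Proposition 4.1. A useful query is an integer vector $q$ for which the zero of $x\mapsto\psi_x(q)$ lies near the middle of the current interval. We find one by lattice reduction and the rounding procedure of [Babai, 1986].

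### 5.1 The lattices

We use the standard translation of Diophantine approximation into lattices, see [Dani, 1985]. For $R\ge1$ let

$$\Gamma(x,R)=\Big\{\Big(\frac{q_0}R,\dots,\frac{q_k}R,\ R^{k+1}\psi_x(q)\Big):q\in\mathbb Z^r\Big\}.$$

This lattice has determinant $1$. Let $\mu(x,R)$ be the least maximum norm of its non-zero vectors.

**Lemma 5.1.** *There is $\eta_0\in(0,1]$ such that, for all $R\ge1$ and $0<\eta\le\eta_0$,*

$$\big|\{x\in[0,1):\mu(x,R)<\eta\}\big|\le2\cdot3^{k+1}\eta^r .$$

*Proof.* Suppose that $q\neq0$ satisfies $|q_j|<\eta R$ for $0\le j\le k$, and $|\psi_x(q)|<\eta R^{-k-1}$.

We first exclude $q_0=0$. For $k=0$ this is immediate, since $\psi_x(q)$ would be a non-zero integer. For $k\ge1$ we use Liouville's argument. The numbers $1,a_1,\dots,a_k$ form a basis of $\mathbb Q(2^{1/(k+1)})$ over $\mathbb Q$, so $4k\psi_x(q)$ is a non-zero algebraic integer of this field. All entries of $q$ are $O(R)$, so its images under the other $k$ embeddings are $O(R)$. Its norm has absolute value at least $1$. Hence $|\psi_x(q)|\ge c'R^{-k}$ for some $c'>0$, a contradiction if $\eta_0\le c'$.

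Thus $q_0\neq0$, and in particular $\eta R>1$. There are at most $(3\eta R)^{k+1}$ choices for $(q_0,\dots,q_k)$. For each choice, the map $x\mapsto q_0x+\sum_ja_jq_j \bmod 1$ preserves Lebesgue measure on $[0,1)$. So the set of $x$ for which a suitable $q_{k+1}$ exists has measure at most $2\eta R^{-k-1}$. Summing over the choices proves the lemma. □

We also need the following published result.

**Lemma 5.2** ([Lenstra et al., 1982, Propositions 1.6 and 1.26]). *Given a basis of a full-rank lattice $\Gamma\subset\mathbb Z^r$ whose vectors have squared length at most $M$, where $M\ge2$, the LLL algorithm finds a basis $v_1,\dots,v_r$ with*

$$\prod_{i=1}^r\|v_i\|_2\le2^{r(r-1)/4}\det\Gamma .$$

*It uses $O(r^4\log M)$ arithmetic operations on integers of $O(r\log M)$ bits.*

The algorithm stores $O(r^2)$ integers at a time. It applies to rational lattices after clearing denominators.

### 5.2 The search

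**Algorithm 1** Adaptive queries

Start with $I_0=[0,1)$ and $q^0=0$. For $l=0,1,2,\dots$ do the following.

1. Let $y_l$ be the midpoint of $I_l$, and let $R_l=\lceil\delta_l^{-1/r}\rceil$.
2. Truncate each $a_j$ to a dyadic number $\tilde a_j\in[0,a_j]$ with $O(l+1)$ bits, so that $\sum_j|a_j-\tilde a_j|\le\delta_l/8$. Put $\tilde\psi_l(q)=q_0y_l+\sum_j\tilde a_jq_j-q_{k+1}$.
3. Define $\tilde\Gamma_l$ like $\Gamma(x,R_l)$, with $\tilde\psi_l$ in place of $\psi_x$. Compute a basis $v_1,\dots,v_r$ of it by Lemma 5.2, and put
$$B_l=1+\sum_i\|v_i\|_\infty,\qquad \Delta_l=B_lR_l+|\tilde\psi_l(q^l)| .$$
4. Express the point
$$\Big(\frac{5\Delta_l}{R_l},\ \frac{\Delta_l}{R_l},\dots,\frac{\Delta_l}{R_l},\ -R_l^{k+1}\tilde\psi_l(q^l)\Big)$$
in this basis, and round its coordinates to nearest integers, with ties rounded up. Let $h^l\in\mathbb Z^r$ be the integer vector that gives the resulting lattice point.
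5. Ask the query $q^{l+1}=q^l+h^l$. If the answer is $1$, put $I_{l+1}=[y_l-\delta_l/4,\ y_l+\delta_l/2)$. Otherwise put $I_{l+1}=[y_l-\delta_l/2,\ y_l+\delta_l/4)$.

*Proof of Proposition 4.1.* The interval $I_l\subset[0,1)$ has length $\delta_l$, and $1\le R_l^r\delta_l\le2^r$. Rounding moves the point in step 4 by at most $B_l/2$ in the maximum norm. Since $B_lR_l\le\Delta_l$ and $R_l^{-k-1}\le R_l\delta_l$, we obtain

$$|h^l_0-5\Delta_l|\le\frac{\Delta_l}2,\qquad |h^l_j-\Delta_l|\le\frac{\Delta_l}2\quad(1\le j\le k),\qquad|\tilde\psi_l(q^{l+1})|\le\frac{\Delta_l\delta_l}2. \tag{11}$$

In particular, $4\Delta_l\le h_0^l\le6\Delta_l$, and $0\le q^l_j\le q^l_0$ for all $l$ and $1\le j\le k$.

**Property 1.** By (11) and the choice of the $\tilde a_j$,

$$|\psi_{y_l}(q^{l+1})|\le\frac{\Delta_l\delta_l}2+\frac{q_0^{l+1}\delta_l}8\le\frac{q_0^{l+1}\delta_l}4. \tag{12}$$

The function $x\mapsto\psi_x(q^{l+1})$ has slope $q_0^{l+1}>0$, so its zero lies within $\delta_l/4$ of $y_l$. Therefore $x\in I_l$ implies $x\in I_{l+1}$.

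**Property 2.** By (11), $0\le h^l_j\le h^l_0$ for $1\le j\le k$, and $h^l_0\ge\Delta_l\ge R_l\ge\delta_l^{-1/r}$. For the last entry we use

$$h^l_{k+1}=h^l_0y_l+\sum_j\tilde a_jh^l_j-\tilde\psi_l(q^{l+1})+\tilde\psi_l(q^l).$$

This gives $|h^l_{k+1}|\le(\tfrac{11}2+\tfrac34+\tfrac12+1)\Delta_l\le8\Delta_l\le2h_0^l$.

**Growth of the queries.** Let $l\ge1$. We have $|y_l-y_{l-1}|=\delta_l/6$. Together with (12) for the preceding stage, this gives

$$|\tilde\psi_l(q^l)|\le\Big(\frac13+\frac16+\frac18\Big)q_0^l\delta_l\le q^l_0\delta_l .$$

The same bound is trivial for $l=0$. It follows that

$$q_0^{l+1}\le(1+6\delta_l)\,q_0^l+6B_lR_l .$$

Since $\prod_l(1+6\delta_l)\le e^{24}$, we conclude that

$$q_0^l\le6e^{24}\sum_{j<l}B_jR_j. \tag{13}$$

**Property 3.** The number $R_l$ and the truncations $\tilde a_j$ can be found by bisection on integers of $O(l+1)$ bits. The defining basis of $\tilde\Gamma_l$ has rational entries with $O(l+1)$ bits. By Lemma 5.2, so does the reduced basis. Hence $B_l\le2^{O(l+1)}$ for every sequence of answers. By (13) and property 2, the queries also have $O(l+1)$ bits.

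As $r$ is fixed, stage $l$ consists of polynomially many arithmetic operations on a bounded number of integers of $O(l+1)$ bits. Only $l$, $I_l$ and $q^l$ are kept between stages, so the tape can be reused.

**Property 4.** We first compare the two lattices. The vectors of $\Gamma(x,R_j)$ and $\tilde\Gamma_j$ given by the same $q$ agree in their first $k+1$ coordinates. Since $x\in I_j$, their last coordinates differ by at most

$$R_j^{r}\Big(\frac{\delta_j}2+\frac{\delta_j}8\Big)\max_{0\le i\le k}\frac{|q_i|}{R_j}\ \le\ 2^r\max_{0\le i\le k}\frac{|q_i|}{R_j}.$$

So every non-zero vector of $\tilde\Gamma_j$ has maximum norm at least $\mu(x,R_j)/(1+2^r)$. This lattice has determinant $1$. The product bound of Lemma 5.2 therefore gives a constant $C_4$ such that, for $0<\eta\le1$,

$$\mu(x,R_j)\ge\eta\quad\Longrightarrow\quad B_j\le C_4\,\eta^{-(r-1)}. \tag{14}$$

Put $\gamma=(3/4)^{1/r^2}$, and fix $\eta_*\in(0,\eta_0]$ so small that

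$$2\cdot3^{k+1}\eta_*^r\sum_{i\ge1}\gamma^{ri}\le\frac12 .$$

Now fix $l$. By Lemma 5.1, the set of $x\in[0,1)$ with $\mu(x,R_j)\ge\eta_*\gamma^{l-j}$ for all $j<l$ has measure at least $1/2$. For such $x$, we combine (14) with $R_j\le2\delta_j^{-1/r}=2\delta_l^{-1/r}\gamma^{r(l-j)}$ and get

$$B_jR_j\le2C_4\,\eta_*^{-(r-1)}\,\delta_l^{-1/r}\,\gamma^{l-j}.$$

Summing the geometric series in (13) gives $q_0^l\le C_2\delta_l^{-1/r}$, with $C_2$ independent of $l$. □
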